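# The Decidability of Span Contraction in Risk-sensitive Markov Decision Processes with Finite State and Action Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The average criterion for Markov decision processes (MDPs) with prospect maps has been studied under the assumption that all compositions of some fixed length contract the span semi-norm. We ask whether an algorithm can check this assumption when the transition probabilities are rational. For Choquet maps with a fixed probability weighting function we give a complete answer. The assumption is a finite combinatorial condition if the weighting function is strictly increasing, or takes only the values 0 and 1 at rational points. For every other weighting function it is undecidable, already for uncontrolled Markov chains. This includes conditional value at risk at every level in $(0,1)$. We also prove that it is undecidable whether some iterate of the Bellman operator of a classical MDP is a span contraction, even with five states, the number of actions being unbounded. Finally, a stronger assumption, which is uniform in the rewards, can be tested at a horizon that depends only on the number of states.

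## 1 Introduction

Suppose an engineer wants to run value iteration for the long-run average reward of a machine. Before trusting the output, she checks that the model forgets its terminal values, that is, that some number $K$ of backward steps contracts the span semi-norm. For a Markov chain evaluated by expectations, the transition graph tells her whether such a $K$ exists. Now let her replace the expectation by the mean of the worst half of the outcomes. The transitions that count then depend on the current values, and the graph no longer suffices. What should she check instead?

Shen, Grünewälder and Obermayer [17] introduced *prospect maps* as a common model for such evaluations. Their treatment of the average criterion rests on a $K$-step contraction hypothesis (Assumption 4.1 in [17]), and they leave open how to verify it easily. The corresponding property of classical Bellman operators is a standard hypothesis as well [16, Sec. 8.5]. Federgruen, Schweitzer and Tijms [9] gave necessary conditions for it, and a sufficient condition of scrambling type.

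Two lines of work suggest that a finite test should exist. For products of stochastic matrices, Paz [15] bounded $K$ in terms of the number of states; see [6, 7] for the complexity of the test and for related sharp bounds. For monotone, translation-equivariant maps, the existence and uniqueness of eigenvectors have criteria in terms of graphs and games [10, 1, 14].

On the other hand, stability and mortality of general piecewise affine systems are undecidable [4, 5]. Those systems may expand distances and use negative coefficients, which prospect maps cannot do. For Bellman operators, finite-horizon optimization is EXPTIME-complete [3], and several reachability problems are decidable [19]. To our knowledge, it has not been asked whether the contraction property is decidable at all.

The main contributions of this paper are: 1) We show that multi-step span contraction is undecidable for classical MDPs with five states, and for robust maps with five states and one action. Hence $K$ has no computable bound (Theorem 4.1, Corollary 4.1). 2) We classify all probability weighting functions according to whether the problem is finite or undecidable for their Choquet maps (Theorem 4.2). This is the main result. 3) We observe that the hypothesis of [17] does not imply convergence of value iteration, and we give a stronger one that does. For arbitrary prospect maps on $N$ states it can be tested at $K=3^N$ (Theorem 5.1).

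Several ingredients are borrowed. The planar encoding of Turing machines, and its combination with Hooper's theorem [12], come from [13, 4, 5]. Removing subtraction by a common offset appears in [3], and hiding a signed system in a perturbation of a Markov chain appears in [2]. What we add is exact arithmetic with the lotteries of a single weighting function, and couplings that turn the halting of a computation into mixing.

Sec. 2 fixes the notation and Sec. 3 prepares the undecidable problem from which we reduce. Sec. 4 contains the main theorems, Sec. 5 treats the stronger hypothesis, and Sec. 6 applies the results to familiar prospect maps.

## 2 Setup

### 2.1 Markov Decision Processes and Prospect Maps

An MDP has a state space $\mathbf X$ with $N$ elements, a finite action space $\mathbf A$, transition probabilities $Q(y|x,a)$ and rewards $r(x,a)$. Whenever an MDP is the input of an algorithm, $Q$ is rational.

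A *prospect map* assigns to each $(x,a)$ a function $R(\cdot|x,a):\mathbb R^N\to\mathbb R$ which is monotone, vanishes at $0$, and satisfies $R(v+c|x,a)=R(v|x,a)+c$ for $c\in\mathbb R$. For a deterministic policy $f$ put $R^f(v)(x):=R(v|x,f(x))$. With a single action we just write $R$. The value iteration operator is
$$F(v)(x):=\max_{a\in\mathbf A}\{r(x,a)+R(v|x,a)\}.$$
The *classical* map is $R(v|x,a)=\sum_yQ(y|x,a)v(y)$.

We write $x^+=\max(x,0)$, and $\|\cdot\|$ for the sup-norm. Positive parts and absolute values of vectors are taken coordinatewise.

### 2.2 Contraction

The Hilbert (or span) semi-norm is $\|v\|_H:=\max v-\min v$. Let $\ell(\Phi)$ be the Lipschitz constant of a map $\Phi$ in this semi-norm. It is submultiplicative, and it is at most $1$ for $R^f$ and $F$. The following is Assumption 4.1 of [17].

**Assumption 2.1.** *There is a $K$ such that $\ell(R^{f_1}\circ\dots\circ R^{f_K})<1$ for all deterministic policies $f_1,\dots,f_K$.*

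For a stochastic matrix $P$, Dobrushin's formula gives $\ell(P)=1-\min_{x,y}\sum_z\min(P_{xz},P_{yz})$. So $\ell(P)<1$ exactly when $P$ is *scrambling*, i.e., no two rows have disjoint supports. A matrix with a positive column is scrambling, and so is any product of stochastic matrices with a scrambling factor.

**Lemma 2.1.** *Let $\Phi$ be continuous and let $\mathcal M$ be a finite set of scrambling matrices. If for every $v$ there is an $M\in\mathcal M$ with $\Phi(v)=Mv$, then $\ell(\Phi)<1$.*

*Proof.* Let $v_t$, $t\in[0,1]$, parametrize a segment. Two of the affine maps $t\mapsto Mv_t$ either coincide or agree in at most one point. Delete these finitely many points. On each remaining interval, the relatively closed sets $\{t:\Phi(v_t)=Mv_t\}$ form a cover and are pairwise equal or disjoint. Hence one of them is the whole interval. Summing over the intervals gives $\ell(\Phi)\le\max_{M}\ell(M)$. □

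**Lemma 2.2** (Paz [15], with a cruder constant). *Let $\mathcal P$ be a set of $N\times N$ stochastic matrices. If for some $K$ all products of $K$ members are scrambling, then so are all products of $3^N$ members.*

*Proof.* If rows $x,y$ of $P_1\cdots P_{3^N}$ have disjoint supports, the same holds for each of the $3^N+1$ prefixes. There are $3^N$ pairs of disjoint sets, so two prefixes give the same pair of supports. Repeating the block between them gives non-scrambling products of every length. □

### 2.3 Choquet Maps

A *weighting function* is a nondecreasing $w:[0,1]\to[0,1]$ with $w(0)=0$ and $w(1)=1$. Given a lottery, rank its outcomes as $\xi_1\ge\dots\ge\xi_n$, with probabilities $p_1,\dots,p_n$, and put
$$\rho_w:=\sum_j\big[w(p_1+\dots+p_j)-w(p_1+\dots+p_{j-1})\big]\,\xi_j .$$
We call the bracket the *weight* of the $j$-th outcome. Ties may be ranked in any way without changing $\rho_w$.

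**Definition 2.1.** *The* Choquet map *$R_w(v|x,a)$ is the value $\rho_w$ of the lottery that pays $v(y)$ with probability $Q(y|x,a)$.*

This is a continuous, positively homogeneous prospect map. Choosing a ranking at each state gives $R_w^f(v)=Pv$, where the *rank matrix* $P$ of weights is stochastic. There are only finitely many rank matrices.

The dual function $\bar w(p):=1-w(1-p)$ satisfies $R_{\bar w}(v)=-R_w(-v)$. Hence, in any MDP, Assumption 2.1 holds for $w$ if and only if it holds for $\bar w$.

## 3 Encoding Turing Machines

A Turing machine is *immortal* if it never halts from some configuration, where the state and the entire infinite tape are arbitrary. Otherwise it is *mortal*. Hooper [12] proved that immortality is undecidable.

An *expression* is a map whose coordinates are built from rational linear forms by finitely many maxima, minima and rational linear combinations. Expressions are positively homogeneous.

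**Lemma 3.1.** *From a Turing machine one can compute expressions $T:\mathbb R^3\to\mathbb R^3$ and $\gamma:\mathbb R^3\to\mathbb R$ with the following properties.*

*(i) If $\gamma(z)>0$, then $0\le T_i(z)\le\|z\|$ for $i=1,2,3$.*

*(ii) If the machine is immortal, there is an orbit $z^{t+1}=T(z^t)$ in $[0,1]^2\times\{1\}$ with $\gamma(z^t)\ge1$ for all $t\ge0$.*

*(iii) If it is mortal, there is a $J\geq1$ such that every $z$ satisfies $\gamma(T^tz)\le0$ for some $0\le t<J$.*

*Proof.* Identify the states and tape symbols with the odd digits in an odd base $b$. A configuration is a pair of infinite words $(qa\alpha,\ c\beta)$. Here $q$ is the state, $a$ is the scanned symbol, and $\alpha$ and $c\beta$ are the tape to the right and to the left. Reading the words as base-$b$ fractions gives a point of $[0,1]^2$.

Each non-halting prefix $(qa,c)$ defines a closed rectangle $B_k$ with sides $b^{-2}$ and $b^{-1}$. Since the digits are odd, these rectangles are at distance at least $b^{-2}$ from each other. The code of a non-halting configuration lies in one of them, at distance more than $b^{-3}$ from its boundary. A step of the machine only rewrites prefixes, so it acts on $B_k$ by a rational affine map $A_k:B_k\to[0,1]^2$.

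Conversely, each coordinate of a point of $[0,1]^2$ has a unique maximal initial string of odd digits, possibly finite, and $A_k$ rewrites these strings as the machine does. An orbit that stays in $B:=\bigcup_kB_k$ forever therefore describes a run that only reads specified tape symbols. Filling the other cells with blanks gives an immortal configuration. So for a mortal machine no orbit stays in $B$, and by compactness there is a $J$ such that no orbit has $J$ consecutive points in $B$.

Let $\gamma_k$ be $b^3$ times the minimum of the four signed distances to the sides of $B_k$. Then $\gamma_k\ge0$ exactly on $B_k$, and $\gamma_k\le-1$ on the other rectangles. Let $M\geq1$ be an integer bounding the coordinates of all $A_k$ on $[0,1]^2$. Put
$$\gamma:=\max_k\gamma_k,\qquad T_j:=\max_k\{A_{k,j}+M\min(\gamma_k,0)\},\quad j=1,2.$$
Then $(T_1,T_2)=A_k$ on $B_k$. Finally, multiply all constant terms by a third variable $z_3$ and set $T_3:=z_3$. Now $\gamma(z)>0$ forces $z_3>0$ and $(z_1,z_2)/z_3\in B$, and the three claims follow. □

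We also need a version which tolerates errors. For $u=(u_0,\dots,u_3)$ put $z:=(u_i-u_0)_{i=1}^3$ and define the nonnegative expression $G$ by
$$G_0(u):=\big(\min\{\gamma(z),\,2u_0-\|z\|\}\big)^+,\qquad G_i(u):=G_0(u)+\big(\min\{T_i(z),\,2u_0\}\big)^+ .$$

**Lemma 3.2.** *(i) If the machine is immortal, $G$ has an orbit $u^0,u^1,\dots$ in $[1,2]^4$.*

*(ii) If it is mortal, every sequence in $\mathbb R^4_+$ with $u^{t+1}=(\lambda_tG(u^t)-\delta_t)^+$, for arbitrary scalars $\lambda_t,\delta_t\ge0$, vanishes for $t\ge J+1$.*

*Proof.* (i) Take $u^t=(1,1+z^t)$, with $z^t$ from Lemma 3.1(ii).

(ii) Let $z^t:=(u^t_i-u^t_0)_{i=1}^3$. Suppose $u_0^{t+1}>0$. Then $\lambda_tG_0(u^t)>\delta_t$, so $\gamma(z^t)>0$ and $0\le T_i(z^t)\le\|z^t\|<2u_0^t$. Thus nothing is truncated, and $z^{t+1}=\lambda_tT(z^t)$ with $\lambda_t>0$. By Lemma 3.1(iii) this cannot happen for all $t<J$. Hence $u^t_0=0$ for some $t\le J$. Then $G(u^t)=0$, and all later terms vanish. □

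## 4 Deciding Contraction

### 4.1 Classical MDPs and Robust Maps

**Theorem 4.1.** *Given a classical MDP with five states and zero rewards, it is undecidable whether $\ell(F^K)<1$ for some $K$. Assumption 2.1 is undecidable for five states, one action, and robust maps $R(v|x)=\min_{p\in\mathcal P_x}p\cdot v$, where the $\mathcal P_x$ are finite sets of rational probability vectors.*

*Proof.* The second claim follows from the first by taking $R(v)=-F(-v)$.

Call a maximum of finitely many rational linear forms *polyhedral*. Every coordinate of an expression is, computably, a difference of two polyhedral functions. This follows by induction from $\max(p-q,p'-q')=\max(p+q',p'+q)-(q+q')$. Adding the subtracted terms and a large multiple of $\|z\|$, we obtain $\psi\ge0$ such that $\psi$, $\psi+T_i$ and $\psi-\gamma$ are all polyhedral.

The states are $0,1,2,3,o$. Put $z:=(v_i-v_0)_{i=1}^3$, $T_0:=0$ and
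$$m:=\tfrac14(v_0+v_1+v_2+v_3)+\epsilon\psi(z).$$
Choose a rational $\epsilon\in(0,1]$ so small that $\epsilon\psi(z)\le\frac14\|z\|$, and that each linear form in the polyhedral functions $m$, $m+\epsilon T_i(z)$, $m-\epsilon\gamma(z)$ has positive coefficients at $v_0,\dots,v_3$. These coefficients sum to $1$. Define
$$
\begin{aligned}
F(v)_i&:=\tfrac12\big(m+\epsilon T_i(z)\big)+\tfrac12\max\big\{m,\ \tfrac13v_o+\tfrac23(m-\epsilon\gamma(z))\big\},\quad i=0,\dots,3,\\
F(v)_o&:=\max\{v_o,\ m\}.
\end{aligned}\tag{1}
$$
Each coordinate is a maximum of finitely many rational averages of $v$. So $F$ is the Bellman operator of a classical MDP with zero rewards. It always acts on $z$ by $z\mapsto qT(z)$, where $q:=\epsilon/2$.

*Mortal machine.* Every orbit of $F$ has $\gamma(z)\le0$ at one of its first $J$ points. If $v_o\le m$ at that point, we can choose maximizing actions whose transition matrix has a positive column $0$. If $v_o\ge m$, the second entry attains the maximum in the first line of (1), and we can make column $o$ positive. Lemma 2.1 gives $\ell(F^J)<1$.

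*Immortal machine.* Take $z^t$ from Lemma 3.1(ii). Start from $(v_0,\dots,v_3)=(0,z^0)$ and iterate $v_i\mapsto m+qT_i(z)$. At time $t$ the differences are $q^tz^t$, and the values $m_t$ of $m$ satisfy
$$m_{t+1}-m_t=q^{t+1}\Big(\tfrac14\sum_{i=1}^3z_i^{t+1}+\epsilon\psi(z^{t+1})\Big)\in(0,q^{t+1}].$$
Put $v_o:=\lim_t m_t$. Then
$$0<v_o-m_t\le2q^{t+1}=\epsilon q^t\le\epsilon\gamma(q^tz^t).$$
So at every time both displayed maxima in (1) are attained strictly by their first entries, and we have found an orbit of $F$. Given $K$, raising $v_o$ by a sufficiently small $\delta>0$ preserves this for $K$ steps. It changes $F^K(v)$ by $\delta$ at $o$ and not at all elsewhere. Hence $\ell(F^K)=1$ for every $K$. □

**Corollary 4.1.** *Among five-state MDPs for which some $F^K$ is a span contraction, the least such $K$ is not bounded by any computable function of the MDP.*

*Proof.* For fixed $K$, the statement $\ell(F^K)<1$ is a first-order sentence over the real field, which is decidable [18]. A computable bound would contradict Theorem 4.1. □

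### 4.2 Choquet Maps

In Theorem 4.1 the evaluation rule is designed for the machine. We now fix the rule in advance, so that only the transition probabilities can be chosen.

**Theorem 4.2.** *Fix a weighting function $w$, and consider Assumption 2.1 for $R_w$ in MDPs with rational transition probabilities.*

*(i) If $w$ is strictly increasing, the assumption holds if and only if it holds for the classical map. One can then take $K=3^N$, and the problem is decidable.*

*(ii) If $w(p)\in\{0,1\}$ for all rational $p$, the assumption holds if and only if every composition of $2^N$ maps $R_w^f$ sends $\{0,1\}^N$ to constant vectors. This is decidable provided $w$ is computable on the rationals.*

*(iii) For every other $w$ the assumption is undecidable. This remains so for a single action, at most three successors per state, and transition probabilities from a finite set depending only on $w$.*

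*Proof of (i) and (ii).* (i) Every rank matrix has the same zero pattern as the corresponding transition matrix. If all products of $K$ transition matrices are scrambling, Lemma 2.1 gives the assumption. Suppose instead that such a product has rows $x,y$ with disjoint supports $S,S'$. The corresponding composition fixes $0$, and maps $1_S$ to a vector equal to $1$ at $x$ and $0$ at $y$. So its Lipschitz constant is $1$. Now apply Lemma 2.2.

(ii) The rank matrices have entries $0$ and $1$, and a ranking for $v$ is also a ranking for $1_{\{v>c\}}$. Hence every composition $\Phi$ satisfies $\Phi(1_{\{v>c\}})=1_{\{\Phi(v)>c\}}$. If $\Phi$ sends $\{0,1\}^N$ to constants, all its values are therefore constant vectors, and $\ell(\Phi)=0$. Otherwise $\ell(\Phi)=1$. A trajectory of $2^N$ steps through nonconstant vectors of $\{0,1\}^N$ contains a cycle, and so can be prolonged forever. □

The next two subsections prove (iii). Throughout them, $w$ is not strictly increasing, and the set
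$$I:=\{p\in\mathbb Q\cap[0,1]:0<w(p)<1\}$$
is nonempty. The values of $w$ need not be computable. Our reductions use only finitely many rational numbers and signs associated with $w$.

### 4.3 Computing with Lotteries

A *gate* is the value $\rho_w$ of a lottery with fixed rational probabilities, viewed as a function of the outcomes. A *formula* is a finite tree of gates. Formulas are monotone and commute with translations and positive scalings.

Fix $p\in I$ with $\eta:=w(p)\le w(1-p)$. Let $g(x,y)$ be the gate which gives $y$ probability $p$ and $x$ probability $1-p$. Then
$$g(x,y)=(1-\eta)x+\eta y\ \text{ if }x\le y,\qquad g(x,y)\ge\eta\max(x,y)\ \text{ if }x,y\ge0 .$$

Consider formulas with leaves $0,u_0,\dots,u_3$, where $u\in\mathbb R^4_+$. Their values lie in $[0,\|u\|]$. For $x\ge0$ we obtain $\eta^jx$ by applying $g(0,\cdot)$ $j$ times. For $x_1,x_2,\ldots\in[0,\|u\|]$ define
$$S_0:=g\big(g(u_0,u_1),g(u_2,u_3)\big),\qquad S_j:=g(\eta^{j+1}x_j,\ S_{j-1}).$$
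By induction $S_{j-1}\ge\eta^{j+1}\|u\|$, so the gate defining $S_j$ always has its larger argument in second place. Hence
$$S_n(x_1,\dots,x_n)=\eta^nS_0+(1-\eta)\eta^{n+1}(x_1+\dots+x_n).\tag{2}$$
Thus we can add with equal coefficients, at the price of an offset which cancels in differences.

**Lemma 4.1.** *From $G$ one can compute formulas $\varphi,\varphi_0,\dots,\varphi_3$ such that, for a constant $\lambda>0$,*
$$\varphi_i(u)-\varphi(u)=\lambda G_i(u)\quad\text{for all }u\in\mathbb R^4_+,$$
*and $\varphi(u)>0$ for $u\ne0$. If $p=1/2$, the same formulas evaluated with $\bar w$ satisfy this identity with some real constant $\bar\lambda$ in place of $\lambda$.*

*Proof.* Say that formulas $(\varphi,(\varphi_i)_i)$ *represent* a map $h$ if $\varphi_i-\varphi=\lambda h_i$ for a constant $\lambda>0$. The leaves represent the identity.

*Linear maps.* Let $\chi_1,\dots,\chi_n$ be formulas, and let $A$ be an integer matrix with $n$ columns and zero row sums. Choose an integer $M>\max|A_{ij}|$. Let $\varphi'$ be $S_{Mn}$ applied to a list containing each $\chi_j$ exactly $M$ times. Define $\varphi_i'$ in the same way with multiplicities $M+A_{ij}$. By (2),
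$$\varphi'_i-\varphi'=(1-\eta)\eta^{Mn+1}\sum_jA_{ij}\chi_j,\tag{3}$$
and $\varphi'>0$ for $u\neq0$. In particular, if $h$ is represented, so is its image under any integer matrix.

*Absolute values.* Since $w$ is constant on an interval, it is not the identity on the rationals. So it is not additive there: there are positive rationals $p_1,p_2$ with $p_1+p_2\le1$ and
$$\kappa:=w(p_1+p_2)-w(p_1)-w(p_2)\ne0 .$$
Let $k(x,y)$ be the gate with outcomes $x,y,0$ and probabilities $p_1,p_2,1-p_1-p_2$. For $x,y\ge0$ it equals $w(p_1)x+w(p_2)y+\kappa\min(x,y)$. Therefore
$$k(x,x)+k(y,y)-k(x,y)-k(y,x)=\kappa|x-y| .$$
Take $(x,y)=(\varphi_i,\varphi)$ and use (3), reversing the signs if $\kappa<0$. This shows that $|h|$ is represented whenever $h$ is.

*Expressions.* On $\mathbb R^4_+$, the map $G$ is, up to a positive factor, a composition of integer linear maps and coordinatewise absolute values. To see this, evaluate it one operation at a time, using $2\max(x,y)=x+y+|x-y|$, and carry $\sigma:=u_0+\dots+u_3$ as an extra coordinate. Each intermediate result $x$ satisfies $|x|\le M\sigma$ for a computable $M$. It can therefore pass through a layer of absolute values as $x=|x+M\sigma|-M|\sigma|$. Denominators are cleared by homogeneity. This proves the first claim.

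If $p=1/2$, then $\bar w(p)=1-\eta\in(0,1)$, so (2) and (3) hold for $\bar w$ with $1-\eta$ in place of $\eta$. The only other change is that $\kappa$ becomes an arbitrary real number. The induction then goes through with real constants. □

**From recurrences to Markov chains.** Consider a recurrence which gives each coordinate of a vector $X_n$ by a formula in the coordinates of $X_{n-1},\dots,X_{n-k}$, and possibly in a constant $o$. Suppose that each occurrence of a variable with lag $l$ lies beneath at most $l$ gates. Insert one-outcome gates, called *delays*, directly above it until there are exactly $l$.

Make each gate a state, which moves to its arguments with the probabilities of its lottery. Identify each variable with the root of the formula for that coordinate, and let $o$ be an absorbing state. Write $R$ for the Choquet map of this chain. Then:

- For every $v$, the values of $R^nv$ at the roots satisfy the recurrence for $n\ge k$.
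- Conversely, a solution of the recurrence gives an orbit of $R$ from time $k$ on. The value of each state at time $n$ is its subformula, evaluated at the appropriate entries of $X_{n-1},\dots,X_{n-k},o$.

Given $v$, choose a ranking at every state and time, so that $R^nv=P_n\cdots P_1v$. We say that the value at state $x$ and time $n$ *sees* the value at state $y$ and time $n'\le n$ if $(P_n\cdots P_{n'+1})_{xy}>0$. This relation is transitive. Every value at a time $n\ge k$ sees $o$ or a root value at one of the times $n-k,\dots,n$.

Suppose that, for a fixed $K$ and every $v$, the rankings can be chosen so that all values at time $K$ see a common value. Then $P_K\cdots P_1$ is scrambling, and Lemma 2.1 gives $\ell(R^K)<1$.

### 4.4 The Undecidable Case

*Proof of Theorem 4.2(iii).* From a Turing machine we construct a chain which satisfies Assumption 2.1 if and only if the machine is mortal. The recurrence has five coordinates, $X_n=(L_n,s_n)$ with $s_n\in\mathbb R^4$. One step of the machine will take $D$ time steps, so the residue classes modulo $D$ carry separate computations. The task is to make all of them mix exactly when the computations must stop.

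**Case 1: $I$ is not symmetric under $p\mapsto1-p$.** Some $p\in I$ has $w(1-p)\in\{0,1\}$. Replacing $(w,p)$ by $(\bar w,1-p)$ if necessary, we may assume $w(1-p)=1$. Then
$$g(x,y)=x+\eta(y-x)^+ .$$
At a tie we rank $y$ first. So $x$ always has positive weight, and $y$ has positive weight whenever $y\ge x$.

Put $u_n:=(s_n-L_n)^+$. In the formulas of Lemma 4.1, replace the leaf $0$ by $L_n$, and the $i$-th variable by $g(L_n,s_{n,i})=L_n+\eta u_{n,i}$. The resulting formulas have the values $L_n+\eta\varphi(u_n)$ and $L_n+\eta\varphi_i(u_n)$. Let $D\ge2$ exceed their depths.

Let $\tilde L_n$ be obtained from $L_n$ by successively applying $g(\cdot,L_{n-D-j})$ for $j=1,\dots,D-1$. The recurrence is
$$L_{n+D}=g\big(\tilde L_n,\ L_n+\eta\varphi(u_n)\big),\qquad s_{n+D,i}=g\big(\tilde L_n,\ L_n+\eta\varphi_i(u_n)\big).\tag{4}$$
The depth condition holds, with largest lag $k=3D-1$. Along any orbit, (4) holds for $n\ge2D$. Since $G\ge0$, it gives
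$$u_{n+D}=\eta\big(\eta\lambda G(u_n)-\delta_n\big)^+,\qquad\delta_n:=\big(\tilde L_n-L_n-\eta\varphi(u_n)\big)^+ .$$

*Mortal machine.* By Lemma 3.2(ii), $u_n=0$ for $n\ge n_0:=(J+3)D$. For these $n$ we have $L_{n+D}=\tilde L_n$. Moreover $L_{n+D}\ge L_n$ for all $n\ge2D$.

Let $\mu=L_{n^*}$ be the largest of $L_{n_0},\dots,L_{n_0+D-1}$. Then $L_n\le\mu$ for all $n\ge2D$. For $n<n_0$ this follows from the monotonicity just noted. For later $n$ it follows by induction, because a formula never exceeds its largest argument. Consequently $L_n=\mu$ whenever $n\ge n^*$ and $n\equiv n^*\pmod D$.

Every coordinate of $X_{n+D}$ sees $L_n$ through first arguments. Thus all root values at times $n>n^*$ with $n\equiv n^*$ see $L_{n^*}$.

Now let $n\ge n^*+2D$ with $n\not\equiv n^*$. One of the indices $n-D-j$ is congruent to $n^*$ and exceeds it. At the corresponding gate of $\tilde L_n$, the second argument is $\mu$ and the first is at most $\mu$. So every coordinate of $X_{n+D}$ sees this second argument, and hence $L_{n^*}$.

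Therefore all root values from time $n^*+3D$ on see $L_{n^*}$. So do all values at time $K:=n_0+7D$, and $\ell(R^K)<1$.

*Immortal machine.* Take $u^t$ from Lemma 3.2(i), and put $Y_0:=(0,u^0)$. Obtain $Y_{t+1}$ from $Y_t$ by the right-hand sides of (4), with $\tilde L$ replaced by $L$. In $Y_t$ the vector $s-L$ is a positive multiple of $u^t$. The $L$-coordinate increases strictly with $t$, because $\varphi>0$.

Put $X_n:=Y_{\lfloor n/D\rfloor}$. Then $L_{n-D-j}<L_n$ for all $j$, so $\tilde L_n=L_n$ and $(X_n)$ solves (4). Add $\delta>0$ to all coordinates of those $X_n$ with $D\mid n$. Up to any prescribed horizon, a small $\delta$ preserves the strict inequalities, so we get a second solution.

The two corresponding orbits of $R$ differ by vectors with entries in $[0,\delta]$. Both $0$ and $\delta$ occur at every time, because the $3D-3\ge D$ delays above the variable $L_{n-2D+1}$ hold consecutive past values of $L$. The distance of the orbits in $\|\cdot\|_H$ thus remains $\delta$. Hence $\ell(R^K)=1$ for every $K$.

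**Case 2: $I$ is symmetric.** Since $I$ is an interval of rationals, $1/2\in I$. Take $p=1/2$. Now $g$ is symmetric, and both of its arguments always have positive weight.

We first construct a formula $V(x,y,o)$ with two properties:

(V1) If $x<o<y$, its value is a number $V_0(x,y)\in[x,y]$ which does not depend on $o$.

(V2) If $o\ge\max(x,y)$ or $o\le\min(x,y)$, the rankings can be chosen so that it sees $o$.

Let $c:=\inf I$. If $c=0$, then $0<w<1$ on $(0,1)$. Choose rationals $0<q_1<q_2<1$ with $w(q_1)=w(q_2)$. Let $V$ be the gate that gives $y,o,x$ the probabilities $q_1,\ q_2-q_1,\ 1-q_2$. The weight of $o$ is zero in the ranking $y,o,x$, and positive when $o$ is ranked first or last.

If $c>0$, choose a rational $q\in(c/2,c)$. Then
$$w(q)=0,\quad w(1-q)=1,\quad w(2q)>0,\quad w(1-2q)<1 .$$
Let $V$ be the gate with outcomes $g(x,o),\ g(x,y),\ g(o,y)$ and probabilities $q,\ 1-2q,\ q$. If $x<o<y$, these outcomes are in increasing order, and $V=g(x,y)$. In the situation of (V2), the outcomes $g(x,o)$ and $g(o,y)$ can both be ranked above, or both below, $g(x,y)$. Their joint weight is then $w(2q)$ or $1-w(1-2q)$, which is positive, and each of them sees $o$.

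Next fix $d$ with $\eta^d<1/2$. Consider the formulas
$$\eta^dS_5(\varphi,y_0,\dots,y_3),\qquad\eta^dS_5(\varphi_i,y_0,\dots,y_3),\quad i=0,\dots,3.\tag{5}$$
In them replace the leaf $0$ by $L$, each $u_j$ by $s_j$, and each $y_j$ by $V(L,s_j,o)$. This defines a map $(L',s')=\Psi(L,s,o)$, where $L'$ is given by the first formula. Let $D$ be the largest depth. The recurrence is $X_{n+D}=\Psi(X_n,o)$.

Call $(L,s)$ *separated* if $o$ lies strictly between $L$ and $s_j$ for every $j$. Suppose this holds and $L<o$. Then $u:=s-L$ is positive and $V(L,s_j,o)-L\in[0,\|u\|]$. By (2) and Lemma 4.1,
$$s'-L'=\lambda'G(s-L)\quad\text{for a constant }\lambda'>0 .$$
If $L>o$, negate all values. This replaces $w$ by $\bar w$, and gives $L'-s'=\bar\lambda'G(L-s)$ for a real constant $\bar\lambda'$. In both cases $|s'-L'|$ is a nonnegative multiple of $G(|s-L|)$.

*Mortal machine.* In each residue class modulo $D$, one of the first $J+2$ terms $X_n$ is not separated. Otherwise Lemma 3.2(ii) would give $s=L$ in the last of them, which contradicts separation.

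For this $n$, some $V(L_n,s_{n,j},o)$ sees $o$ by (V2). In (5), only gates $g$ lie between $y_j$ and the root. So every coordinate of $X_{n+D}$ sees $o$. Each later root value in that residue class sees $o$ or a coordinate of the preceding term, and hence sees $o$. Therefore all values at time $K:=(J+4)D$ see $o$, and $\ell(R^K)<1$.

*Immortal machine.* Start from $Y_0:=(0,u^0)$ and iterate $\Psi$ with $V_0$ in place of $V$. Write $Y_t=(L^t,s^t)$. Then $s^t-L^t$ is a positive multiple of $u^t\in[1,2]^4$. By (2) and the choice of $d$,
$$L^t<L^{t+1},\qquad\max_js_j^{t+1}\le L^t+\eta^d\|s^t-L^t\|<\min_js^t_j .$$
So each interval $[L^t,\min_js_j^t]$ lies in the interior of the previous one. Choose $o$ in their intersection.

By (V1), $X_n:=Y_{\lfloor n/D\rfloor}$ solves the recurrence. Up to any prescribed horizon it still does so when $o$ is raised by a small $\delta>0$. The two orbits of $R$ differ by vectors with entries in $[0,\delta]$, equal to $\delta$ at $o$ and to $0$ at the roots. Hence $\ell(R^K)=1$ for every $K$.

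In both cases we used only the gates $g$ and $k$, delays, and possibly the outer gate of $V$. Each has at most three outcomes, with probabilities depending only on $w$. Hooper's theorem completes the proof. □

## 5 Contraction Uniformly in the Rewards

Assumption 2.1 does not mention the rewards. Proposition 4.2 of [17] asserts that it makes $F^K$ a contraction for all rewards, but this fails in general.

**Example 5.1.** Take three states, each moving to the other two with probability $1/2$, and the minimax map $R(v|x)=\min_{y\ne x}v(y)$. Then $R^2v$ is the constant vector $\min v$, so Assumption 2.1 holds. With rewards $r=(0,0,1)$, however, $F$ exchanges $(0,1,1)$ and $(1,0,1)$. Value iteration does not converge, even modulo constants.

The reason is that rewards received at intermediate times change the points at which the maps are evaluated. This suggests the following hypothesis.

**Assumption 5.1.** *There is a $K$ with $\beta_K<1$, where*
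$$\beta_K:=\sup\ \ell\big(v\mapsto R^{f_1}(c_1+R^{f_2}(c_2+\dots+R^{f_K}(c_K+v)\dots))\big),$$
*the supremum being taken over deterministic policies $f_j$ and vectors $c_j\in\mathbb R^N$.*

**Theorem 5.1.** *For every prospect map on $N$ states, Assumption 5.1 holds if and only if $\beta_{3^N}<1$. In particular, it is decidable for semialgebraic prospect maps given by formulas with rational coefficients. Moreover $\ell(F^K)\le\beta_K$ for all rewards and all $K$.*

*Proof.* We combine Lemma 2.2 with the description of contraction rates by derivatives (cf. [11]). The maps $R^f$ are Lipschitz. Let $\mathcal P$ be the closure of the set of their Jacobians at points of differentiability. It is a compact set of stochastic matrices. We claim that
$$\beta_K=\max\{\ell(P_1\cdots P_K):P_j\in\mathcal P\}.\tag{6}$$

The vectors $c_j$ can steer an orbit through any prescribed points of differentiability. So the chain rule gives "$\ge$". By the mean value theorem for Lipschitz maps [8, Prop. 2.6.5], $R^f(u)-R^f(v)=P(u-v)$ for some $P$ in the convex hull of $\mathcal P$. Since $\ell(P_1\cdots P_K)$ is convex in each factor, "$\le$" follows.

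By (6), $\beta_K<1$ if and only if all products of $K$ members of $\mathcal P$ are scrambling. Lemma 2.2 gives the first claim, and Tarski's theorem [18] the second.

Finally, $F(u)(x)-F(v)(x)$ lies between the two values of $R(u|x,a)-R(v|x,a)$ for which $a$ is a maximizer at $v$ and at $u$. Choosing between these actions independently at each state, we see that $F(u)-F(v)$ is a convex combination of the vectors $R^f(u)-R^f(v)$. So it too equals $P(u-v)$ with $P$ in the convex hull of $\mathcal P$. Thus $\ell(F^K)\le\beta_K$. □

**Remarks.** Under Assumption 5.1, Banach's theorem applies to $F^K$ modulo constants. The optimality equation $\rho+h=F(h)$ then has a solution, $h$ is unique up to a constant, and value iteration converges to $h$ geometrically in $\|\cdot\|_H$. The stronger assumption is easier to test because free rewards decouple consecutive steps, which destroys the computations of Sec. 4.

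## 6 Examples

**Classical MDPs.** Assumption 2.1 is decidable here, by Theorem 4.2(i). It is sufficient for some $F^K$ to be a contraction. By Theorem 4.1, no decidable condition is both necessary and sufficient for that property. This applies in particular to any decidable combination of chain, periodicity and scrambling conditions of the kind studied in [9].

**Conditional value at risk.** The mean of the worst fraction $\tau$ of outcomes has $w(p)=(p-1+\tau)^+/\tau$. For every fixed $\tau\in(0,1)$, Assumption 2.1 is undecidable for uncontrolled chains.

**Risk-averse Choquet maps.** Let $w$ be convex, and put $c:=\sup\{p:w(p)=0\}$. If $c=0$, then $w$ is strictly increasing. If $c=1$, we have the minimax map. If $0<c<1$, Theorem 4.2(iii) applies. So the problem is decidable exactly when the agent ignores none of the best outcomes, or attends only to the worst one. The risk-seeking case is dual.

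**Mixed risk-preferences.** Strictly increasing inverse-S weightings, such as $w(p)=\exp(-\sqrt{-\log p})$, fall under Theorem 4.2(i). For these, all members of $\mathcal P$ in (6) have the zero patterns of transition matrices, so Assumptions 2.1 and 5.1 are equivalent. Quantiles fall under (ii). Trimmed means, and the Hurwicz rule $h\max+(1-h)\min$ with $0<h<1$, fall under (iii).

**Remarks.** The number of actions in Theorem 4.1 and the number of states in Theorem 4.2(iii) grow with the machine. We do not know whether five is the least number of states for which Theorem 4.1 holds.
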